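# Sharp Parameter Conditions for the Inertial Primal Dual Fixed Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial primal dual fixed point method (iPDFP) of Zhu and Zhang minimizes $f(x)+g(Bx)$ over $\mathbb R^d$, where $f,g$ are convex and $\nabla f$ is $\frac1\beta$ Lipschitz. Their convergence theorem needs inertia $\theta<1/3$, a dual parameter with $\lambda\rho_{\max}(BB^T)<1$, and a step $\gamma$ that vanishes as $\theta\to1/3$. For each $B\ne0$ and each constant $0\le\theta\le\sqrt{3/7}\approx0.655$, we prove that iPDFP converges on all such problems with a saddle point if and only if
$$\frac\gamma\beta<\frac{2(1+\theta)}{1+2\theta},\qquad \lambda\rho_{\max}(BB^T)<1+\frac1{(1+2\theta)(3+2\theta)},$$
and, when $\theta>1/3$, also $\lambda\rho_{\min}(BB^T)>1-\frac1{\theta(2+3\theta)}$. For $\sqrt{3/7}<\theta<1$ these conditions remain necessary, but are not sufficient in general. They become sufficient if $\gamma\le2(1-\theta)\beta$, or if the last bound is raised by an explicit amount below $0.02$. This amount is optimal for $d\ge2$.

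## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}f(x)+(g\circ B)(x),\tag{1.1}$$
where $f:\mathbb R^d\to\mathbb R$ is convex with $\frac1\beta$ Lipschitz gradient, $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous, and $B\in\mathbb R^{m\times d}$. Total variation restoration, sparse regression and linearly constrained minimization all have this form.

The primal dual fixed point method (PDFP) [3], also found in [8, 13], solves (1.1) using only $\nabla f$, products with $B$ and $B^T$, and the proximity operator of $g$. It has a primal step $\gamma$ and a dual parameter $\lambda$. Write $\rho_{\min},\rho_{\max}$ for the extreme eigenvalues of $BB^T$. Li and Yan [11] proved convergence for $\gamma<2\beta$ and $\lambda\rho_{\max}<4/3$, and showed that this range is optimal. Dai and Yan [7] obtained ergodic rates in the same range.

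Zhu and Zhang [19] added an inertial step with factor $\theta_k$, which gives iPDFP. For constant $\theta_k=\theta$, the assumptions of their Theorem 3.1 amount to
$$\theta<\frac13,\qquad \frac\gamma\beta<\frac{2(1-3\theta)}{(1-\theta)^2},\qquad\lambda\rho_{\max}<1.\tag{1.2}$$
The last inequality makes $M=I-\lambda BB^T$ positive definite. PDFP is then a forward-backward method in a metric built from $M$ [4], and general results on inertial iterations [12, 14] apply. Without under-relaxation, their a priori conditions keep the bound $1/3$ of Alvarez and Attouch [1].

Larger inertia is known to be possible in related settings. For $B=I$ and $\lambda=1$, iPDFP is the inertial proximal gradient method, which allows every constant $\theta\in[0,1)$ when $\gamma\le\beta$ [2, 9]. Zhu [18] and Condat, Sadiev and Richtárik [5] accelerate PDFP by a different iteration based on averaged sequences, and [5] obtains $O(1/k^2)$ rates when, for example, $\rho_{\min}>0$. Those results do not cover iPDFP for general $B$.

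We leave iPDFP unchanged and ask which parameters guarantee convergence for a given $B$. All three restrictions in (1.2) can be relaxed at once. The matrix $M$ may be indefinite, and inertia above $1/3$ is governed by the *smallest* eigenvalue of $BB^T$. Table 1 gives some values.

*Table 1: Convergence conditions for constant inertia. For $B\neq0$, the last three columns together are necessary and sufficient.*

| $\theta$ | $\gamma/\beta$ in [19], with $\lambda\rho_{\max}<1$ | $\gamma/\beta$ | $\lambda\rho_{\max}$ | $\lambda\rho_{\min}$ |
|---|---|---|---|---|
| $0$ | $<2$ | $<2$ | $<4/3$ | any |
| $1/4$ | $<8/9$ | $<5/3$ | $<25/21$ | any |
| $1/3$ | not covered | $<8/5$ | $<64/55$ | any |
| $1/2$ | not covered | $<3/2$ | $<9/8$ | $>3/7$ |
| $3/5$ | not covered | $<16/11$ | $<256/231$ | $>32/57$ |

The answer is complete for $\theta\le\sqrt{3/7}$. For larger $\theta<1$ it is complete except when $\lambda\rho_{\min}$ lies in an interval of length below $0.02$, where we do not determine the exact limit on $\gamma$.

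The proof uses the multipliers of Zames and Falb [17], whose discrete form appears in [16]. They were applied to optimization algorithms by Lessard, Recht and Packard [10], and in anticausal form in [15]. Our contribution is an explicit pair of multipliers, one for $f$ and one for $g$, for which the coupling between the two functions telescopes. What remains is a few scalar polynomial inequalities. Necessity is proved with linear test problems, as in [6, 11]. In particular, our bound on $\gamma$ is the familiar stability limit of Nesterov's method on quadratics.

Section 2 recalls the algorithm and defines the thresholds. Section 3 proves convergence and sharpness, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 Algorithm

Let $g^*$ be the conjugate of $g$. We assume throughout that the set of saddle points
$$\Omega^*=\{(x,p):\ \nabla f(x)+B^Tp=0,\ \ Bx\in\partial g^*(p)\}$$
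is nonempty. No sign condition is imposed on $M=I-\lambda BB^T$.

> **Algorithm 1: iPDFP [19]**
>
> Step 1: choose $x_0,x_1\in\mathbb R^d$, $p_0,p_1\in\mathbb R^m$, $\gamma,\lambda>0$ and $\theta_k\in[0,1)$.
>
> Step 2: for $k=1,2,\dots$
> $$\begin{aligned}z_k&=x_k+\theta_k(x_k-x_{k-1}),\qquad v_k=p_k+\theta_kM(p_k-p_{k-1}),\\ y_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_k,\\ p_{k+1}&=\mathrm{Prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma By_{k+1}+v_k\big),\\ x_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_{k+1}.\end{aligned}$$

Put $u_k=(x_k,p_k)$ and $\hat p_k=p_k+\theta_k(p_k-p_{k-1})$. The argument of the proximity operator equals $\frac\lambda\gamma B(z_k-\gamma\nabla f(z_k))+M\hat p_k$. Hence
$$u_{k+1}=\Phi\big(u_k+\theta_k(u_k-u_{k-1})\big),\tag{2.1}$$
where the continuous PDFP map $\Phi(x,p)=(x^+,p^+)$ is characterized by
$$x^+=x-\gamma\nabla f(x)-\gamma B^Tp^+,\qquad Bx^+-\tfrac\gamma\lambda M(p^+-p)\in\partial g^*(p^+).\tag{2.2}$$
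The fixed point set of $\Phi$ is $\Omega^*$.

**Definition 2.1.** Let $K=\sqrt\lambda B$ and $L=\gamma/\beta$. For $\theta\in[0,1)$ set
$$L_\theta=\frac{2(1+\theta)}{1+2\theta},\qquad \overline s_\theta=1+\frac1{(1+2\theta)(3+2\theta)}=\frac{4(1+\theta)^2}{4(1+\theta)^2-1}.$$
For $\theta>1/3$ set
$$\Delta=(3\theta-1)(1+\theta),\qquad\underline s_\theta=1-\frac1{\theta(2+3\theta)}=\frac\Delta{1+\Delta}.$$
The three basic conditions are:

- **(C1)** $L<L_\theta$;
- **(C2)** $\lambda\rho_{\max}<\overline s_\theta$;
- **(C3)** $\theta\le1/3$, or $\lambda\rho_{\min}>\underline s_\theta$.

**Definition 2.2.** For a real parameter $\tau$ and a complex variable $w$, let
$$D=(1-w)(1-\theta w),\qquad E=1+\theta(1-w),\qquad T=1+\tau(1-w).$$
Note that $1-D=wE$. On the unit circle put $\sigma=|1-w|^2\in[0,4]$, $\Pi=(1-\theta w)T\overline E$, and
$$c_\tau(\sigma)=2\operatorname{Re}\frac\Pi D,\qquad H_\tau(\sigma)=2\operatorname{Re}(\Pi D),\qquad\Gamma_\tau(s,\sigma)=s\,c_\tau(\sigma)+(1-s)H_\tau(\sigma).$$

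These functions are polynomials in $\sigma$ and affine in $\tau$. The formula for $H_\tau$ is (A.1), and
$$c_\tau(\sigma)=1-2\theta+2\tau+\theta(1+\tau)\sigma.\tag{2.3}$$
With $\kappa=3\theta-1+5\theta^2-3\theta^3$, we single out two values of $\tau$:
$$\tau_\theta=\begin{cases}-\theta/2,&\theta\le1/3,\\ \theta(4\theta^2+\theta-1)/\kappa,&\theta>1/3,\end{cases}\qquad\qquad\tau^\sharp=\frac\theta{1+\theta}.$$
The second one satisfies
$$L_\theta\,c_{\tau^\sharp}(0)=2(1-\theta),\tag{2.4}$$
so $c_{\tau^\sharp}>0$ on $[0,4]$. For $\theta>\sqrt{3/7}$ we define
$$\Delta^\sharp=\max_{0\le\sigma\le4}\frac{-H_{\tau^\sharp}(\sigma)}{c_{\tau^\sharp}(\sigma)},\qquad s^\sharp_\theta=\frac{\Delta^\sharp}{1+\Delta^\sharp}.\tag{2.5}$$

## 3 Convergence analysis

### 3.1 Convergence of iPDFP

**Theorem 3.1.** *Suppose $\sum_k|\theta_{k+1}-\theta_k|<\infty$ and $\theta_k\to\theta\in[0,1)$. If $\theta=1/3$, suppose that $\theta_k$ is eventually constant. Assume (C1)–(C3). If $\theta>\sqrt{3/7}$, assume also that*
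$$\lambda\rho_{\min}\ge s^\sharp_\theta\qquad\text{or}\qquad L\,c_{\tau_\theta}(0)<2(1-\theta).\tag{3.1}$$
*Then, for all initial points, the iPDFP sequence $u_k$ converges to a point of $\Omega^*$.*

For $\theta>\sqrt{3/7}$, Lemmas 3.3 and 3.4 give $c_{\tau_\theta}(0)<1$ and $s_\theta^\sharp<\underline s_\theta+0.02$. So (3.1) holds if $\gamma\le2(1-\theta)\beta$, or if $\lambda\rho_{\min}\ge\underline s_\theta+0.02$.

The proof needs some notation for sequences and five lemmas.

**Definition 3.1.** On sequences $y=(y_k)_{k\in\mathbb Z}$ with $y_k=0$ for $k\le0$, let $w$ act as the delay $(wy)_k=y_{k-1}$. Power series in $w$ then act by convolution. We write $\langle y,q\rangle_N=\sum_{k\le N}\langle y_k,q_k\rangle$ and $\|y\|_N^2=\langle y,y\rangle_N$. The sequence $y^N$ is $y$ with all entries after index $N$ set to zero.

- A *stable filter* is a real rational function of $w$ with no pole in $|w|\le1$. Its Taylor coefficients decay geometrically.
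- A *multiplier* is a function $\Lambda(w)=\sum_{i\in\mathbb Z}\pi_iw^i$ on the unit circle, with real absolutely summable coefficients, such that $\pi_i\le0$ for $i\ne0$ and $\Lambda(1)\ge0$. In particular $\operatorname{Re}\Lambda\ge0$.

The first lemma is the classical Zames–Falb inequality in factorized form. We include a proof that covers nonsmooth, extended-valued functions.

**Lemma 3.1.** *Let $F$, $1/F$ and $G$ be stable filters such that $F\overline G$ is a multiplier. Let $\phi$ be convex with $\phi\ge\phi(0)=0$, and let $q_k\in\partial\phi(y_k)$ for all $k$. Then $\langle Fy,Gq\rangle_N\ge0$ for every $N$.*

**Lemma 3.2.** *Suppose that*
$$0\le\tau\le\theta<1,\qquad\text{or}\qquad-\tfrac16\le\tau<0\ \text{ and }\ 0\le\theta\le\tfrac25.\tag{3.2}$$
*Then there is a stable filter $P$, with $1/P$ stable, such that $|P|^2(1-\theta w)\overline T$ and $|P|^2\Pi$ are multipliers.*

**Lemma 3.3.** *Let $\theta\in[0,1)$. The value $\tau=\tau_\theta$ satisfies (3.2), and $\tau_\theta<\theta$ if $\theta>0$. Moreover, $\tau_\theta\le\tau^\sharp$ if and only if $\theta\le\sqrt{3/7}$.*

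*Put $j=1$ if $\theta=1/3$, and $j=0$ otherwise. Under (C2) and (C3) there is $\delta>0$ such that, for $\tau=\tau_\theta$,*
$$\Gamma_\tau(s,\sigma)\ge\delta\sigma^j(s+\sigma)\quad\text{for all }\sigma\in[0,4]\text{ and all eigenvalues }s\text{ of }KK^T.\tag{3.3}$$

**Lemma 3.4.** *Let $\sqrt{3/7}<\theta<1$ and $\sigma\in[0,4]$. Then:*

- *$\Gamma_{\tau^\sharp}(s,\sigma)\ge0$ for $s^\sharp_\theta\le s\le\overline s_\theta$;*
- *$\Gamma_{\tau^\sharp}(\underline s_\theta,\sigma)<0$ implies $1<\sigma<3-1/\theta$;*
- *$\underline s_\theta<s^\sharp_\theta<\underline s_\theta+\frac1{50}$.*

The last lemma takes the place of the quasi-Fejér inequality in [19].

**Lemma 3.5.** *Let $\theta_k$ be as in Theorem 3.1 and $j$ as in Lemma 3.3. Suppose that $\tau$ satisfies (3.2), (3.3) and*
$$L<L_\theta,\qquad L\,c_\tau(0)<2(1-\theta).\tag{3.4}$$
*Then there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $u^*\in\Omega^*$,*
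$$\sup_{k>n}\|u_k-u^*\|^2+\sum_{k\ge n+2}\|u_{k+1}-2u_k+u_{k-1}\|^2\le C\big(\|u_n-u^*\|+\|u_{n-1}-u^*\|\big)^2.\tag{3.5}$$

*Proof of Theorem 3.1.* We choose $\tau$, identify the cluster points, and then use (3.5) a second time.

STEP I: Suppose $\theta\le\sqrt{3/7}$ and take $\tau=\tau_\theta$. Lemma 3.3 gives (3.2), (3.3) and $c_\tau(0)\le c_{\tau^\sharp}(0)$. So (3.4) follows from (C1) and (2.4). The same $\tau$ works if $\theta>\sqrt{3/7}$ and the second alternative in (3.1) holds.

Under the first alternative in (3.1), take $\tau=(1-t)\tau^\sharp+t\tau_\theta\in[0,\theta]$ with $t>0$ small. Then (3.4) follows from (C1) and (2.4). For every eigenvalue $s$ of $KK^T$, Lemma 3.4 gives $\Gamma_\tau(s,\sigma)\ge t\,\Gamma_{\tau_\theta}(s,\sigma)$, so (3.3) follows from Lemma 3.3. Thus (3.5) holds in every case.

STEP II: By (3.5), $u_k$ is bounded and its second differences tend to zero. For each fixed $l\ge1$ it follows that
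$$l(u_{k+1}-u_k)=u_{k+l}-u_k+o(1).$$
Hence $\limsup_k\|u_{k+1}-u_k\|\le\frac2l\sup_k\|u_k\|$, and so $u_{k+1}-u_k\to0$. Choose a convergent subsequence $u_{n_i}\to\overline u$. Then $u_{n_i\pm1}\to\overline u$, and (2.1) gives $\overline u=\Phi(\overline u)$. Therefore $\overline u\in\Omega^*$.

STEP III: Apply (3.5) with $u^*=\overline u$ and $n=n_i$. Its right-hand side tends to zero as $i\to\infty$, so the whole sequence converges to $\overline u$. $\square$

**Remark 3.1.** Theorem 3.1 contains [19, Theorem 3.1]. The sequence $\theta_k$ there is nondecreasing, so it has bounded variation, and its limit satisfies $\theta<1/3$ and $L\le2(1-3\theta)/(1-\theta)^2$. This bound is smaller than $L_\theta$ for $\theta>0$, while $L<2$ is assumed for $\theta=0$. The case $\theta_k\equiv0$ recovers the range of [11].

**Remark 3.2.** For all $\theta<1$ we have $L_\theta>4/3$ and $\overline s_\theta>16/15$, and $\underline s_\theta<4/5$ whenever it is defined. So if the spectrum of $\lambda BB^T$ lies in $[0.82,16/15]$ and $\gamma\le4\beta/3$, then iPDFP converges for every constant $\theta\in[0,1)$.

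### 3.2 Sharpness of the conditions

Fix $B$ and $\beta$. Call $(\theta,\gamma,\lambda)$ *admissible* if iPDFP with $\theta_k\equiv\theta$ converges from all initial points, for all $f,g$ as in (1.1) with $\Omega^*\neq\emptyset$.

**Theorem 3.2.** *Let $B\ne0$ and $\theta\in[0,1)$.*

1. *Every admissible triple satisfies (C1)–(C3). For $\theta\le\sqrt{3/7}$ the converse holds.*
2. *Given $\lambda$, the triple is admissible for some $\gamma>0$ if and only if (C2) and (C3) hold.*
3. *Let $\theta>\sqrt{3/7}$ and $d\ge2$. Given $\lambda$, the triple is admissible for all $\gamma\in(0,L_\theta\beta)$ if and only if (C2) holds and $\lambda\rho_{\min}\ge s^\sharp_\theta$.*

*The counterexamples can all be started with $u_0=u_1$.*

*Proof.* All sufficiency claims follow from Theorem 3.1. We construct the counterexamples.

STEP I: *A divergence test.* Suppose $\Phi$ is linear on an invariant subspace and has there the eigenvalue $\mu=1/(1-D(w))$, where $|w|\le1$ and $D(w)\notin\{0,1\}$. Take $u_0=u_1$ to be a complex eigenvector. Then $u_k=\alpha_ku_0$, where
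$$\alpha_{k+1}=\mu\big((1+\theta)\alpha_k-\theta\alpha_{k-1}\big),\qquad\alpha_0=\alpha_1=1.$$
The characteristic roots are $r_1=1/w$ and some $r_2$. Neither equals $1$, because $\mu\ne1$. Hence $\alpha_{k+1}-r_2\alpha_k=r_1^k(1-r_2)$ does not converge. The real or the imaginary part of $u_k$ is therefore a nonconvergent iPDFP sequence.

To produce such eigenvalues, take a unit vector $\mathbf e\in\mathbb R^m$, a number $\nu\ge0$, and a symmetric matrix $A$ with $0\preceq A\preceq LI$. With $\iota$ denoting an indicator function, let
$$f(x)=\frac1{2\gamma}x^TAx,\qquad g^*(p)=\frac{\gamma\nu}{2\lambda}\|p\|^2+\iota_{\mathbb R\mathbf e}(p).$$
Then $0\in\Omega^*$. Put $\chi=K^T\mathbf e$ and $s=\|\chi\|^2$, and write $p=\frac{\sqrt\lambda}\gamma q\mathbf e$. On $\mathbb R^d\times\mathbb R\mathbf e$, (2.2) becomes
$$x^+=(I-A)x-q^+\chi,\qquad \nu q^+=\chi^Tx^+-(1-s)(q^+-q).$$
So $1/(1-D)$ is an eigenvalue, with eigenvector $q=1$, $x=-(DI+(1-D)A)^{-1}\chi$, whenever
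$$\nu+(1-s)D+\chi^T\big(DI+(1-D)A\big)^{-1}\chi=0.\tag{3.6}$$

STEP II: *Necessity of (C1)–(C3).* If (C1) fails, take $g=0$ and $f=\frac{L_\theta}{2\gamma}\|x\|^2$. On $\{p=0\}$ the map $\Phi$ is multiplication by $1-L_\theta=1/(1-D(-1))$, so the test applies.

For the other two conditions take $A=0$ and $\nu=0$. Then (3.6) reads $(1-s)D^2+s=0$. If (C2) fails, choose $s=\lambda\rho_{\max}$. The number $\sqrt{s/(s-1)}$ lies in $(1,2(1+\theta)]$, so it equals $D(w)$ for some $w\in[-1,0)$.

If (C3) fails, we can choose $\mathbf e$ with $0<s\le\underline s_\theta$, since $B\ne0$. Consider the curve
$$w(t)=t-i\sqrt{(1-t)(1-\theta t)/\theta},\qquad\frac{1-\theta}{2\theta}\le t\le1.$$
It lies in $|w|\le1$, and $\operatorname{Re}D=0$ along it. At its endpoints $D=i\sqrt\Delta$ and $D=0$. Since $0<s/(1-s)\le\Delta$, the value $i\sqrt{s/(1-s)}$ is attained. This proves parts 1 and 2.

STEP III: *Necessity in part 3.* It remains to treat $\underline s_\theta<s=\lambda\rho_{\min}<s^\sharp_\theta$, with $\mathbf e$ a corresponding eigenvector. Let $\tau=\tau^\sharp$. By (2.5), $\Gamma_\tau(s,\sigma)<0$ for some $\sigma$. Since $\Gamma_\tau$ is affine in $s$ and positive at $s=1$, also $\Gamma_\tau(\underline s_\theta,\sigma)<0$. Lemma 3.4 gives $1<\sigma<3-1/\theta$.

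Choose the corresponding $w$ on the unit circle with $\operatorname{Im}w<0$. Then
$$\operatorname{Im}D>0,\qquad|D|^2=\sigma\big((1-\theta)^2+\theta\sigma\big)<\Delta<\frac s{1-s}.$$
Define $Z(l)=(1-s)D+s/(D+l(1-D))$. We have $\operatorname{Im}Z(0)<0$, and $\operatorname{Im}Z(l)>0$ for $l\ge1$. So for $l\ge1$ the segment $[Z(0),Z(l)]$ meets the real axis at one point, $-\nu(l)$, which depends continuously on $l$.

The identity $D+L_\theta(1-D)=\frac12L_\theta(1+w)T$ gives
$$\Pi\big(Z(L_\theta)-Z(0)\big)=-\frac{2s|E|^2w}{1-w^2}\in i\mathbb R.$$
Consequently
$$-\nu(L_\theta)\operatorname{Re}\Pi=\operatorname{Re}\big(\Pi Z(0)\big)=\tfrac12\Gamma_\tau(s,\sigma)<0.$$
Lemma 3.2 gives $\operatorname{Re}\Pi\ge0$, so $\nu(L_\theta)>0$. Hence $\nu(L)>0$ for all $L<L_\theta$ close to $L_\theta$.

For such $L$, write $-\nu(L)=(1-t)Z(0)+tZ(L)$ with $t\in(0,1)$. Since $d\ge2$, there is a unit vector $\mathbf n$ with $(\mathbf n^T\chi)^2=ts$. Then (3.6) holds with $A=L\mathbf n\mathbf n^T$ and $\nu=\nu(L)$. Thus the step $\gamma=L\beta$ is not admissible. $\square$

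**Remark 3.3.** By part 2, a constant inertia $\theta\in(1/3,1)$ is admissible with some $\gamma,\lambda$ exactly when $B$ has full row rank and $\rho_{\max}/\rho_{\min}<\overline s_\theta/\underline s_\theta$. For $\theta=1/2$ this bound is $21/8$. The difference matrix used with $\theta=1/2$ in [19, Section 4.1] violates it, so the convergence observed there depends on the particular problem.

## 4 Conclusions

We found the exact convergence region of iPDFP for every nonzero $B$ and every constant inertia $0\le\theta\le\sqrt{3/7}$. For larger $\theta<1$ we determined when some primal step is admissible and, for $d\ge2$, when all steps below $L_\theta\beta$ are. The sufficient conditions also cover inertial sequences of bounded variation with limit in $[0,1)\setminus\{1/3\}$. The exact limit on $\gamma$ remains open when $\theta>\sqrt{3/7}$ and $\underline s_\theta<\lambda\rho_{\min}<s^\sharp_\theta$.

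## Appendix

*Proof of Lemma 3.1.* Fix $N$. Let $\tilde\phi$ be the maximum of $0$ and the affine functions $\phi(y_k)+\langle q_k,\cdot-y_k\rangle$, $1\le k\le N$. Then $\tilde\phi$ is convex and Lipschitz, $0\le\tilde\phi\le\phi$, and $q_k\in\partial\tilde\phi(y_k)$ for $k\le N$.

The sequence $\tilde y=F^{-1}\big((Fy)^N\big)$ is absolutely summable and agrees with $y$ up to index $N$. Put $\tilde q_k=q_k$ for $k\le N$, and choose $\tilde q_k\in\partial\tilde\phi(\tilde y_k)$ for $k>N$. Then $\tilde q$ is bounded, so all sums below converge absolutely. With $\Lambda=F\overline G=\sum_i\pi_iw^i$,
$$\begin{aligned}\langle Fy,Gq\rangle_N&=\sum_{k\in\mathbb Z}\langle(F\tilde y)_k,(G\tilde q)_k\rangle\\&=\Lambda(1)\sum_k\langle\tilde y_k,\tilde q_k\rangle+\sum_{i\ne0}|\pi_i|\sum_k\langle\tilde y_k-\tilde y_{k-i},\tilde q_k\rangle.\end{aligned}$$
The subgradient inequality gives $\langle\tilde y_k,\tilde q_k\rangle\ge0$. It also bounds each inner sum from below by $\sum_k\big(\tilde\phi(\tilde y_k)-\tilde\phi(\tilde y_{k-i})\big)=0$. $\square$

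*Proof of Lemma 3.2.* Both functions are positive at $w=1$, so only the signs of the coefficients need checking. Note that $1/T$ and $1/E$ are stable under (3.2).

If $0\le\tau\le\theta$, take $P=1/T$. Put $\psi=\tau/(1+\tau)$, so that $0\le\psi\le\tau^\sharp\le\theta$. Up to positive factors, the two functions are
$$1-(\theta-\psi)\sum_{i\ge1}\psi^{i-1}w^i,\qquad(1-\theta w)\Big(1-(\tau^\sharp-\psi)\sum_{i\ge1}\psi^{i-1}w^{-i}\Big).$$
The first is a multiplier. In the second, the coefficient of $w$ is $-\theta$, and that of $w^{-i}$, $i\ge1$, is $-(\tau^\sharp-\psi)(1-\theta\psi)\psi^{i-1}\le0$.

If $\tau<0$, put $\mu=-\tau/(1+\tau)\in(0,1/5]$ and take $P=(1-\alpha w)/(1-\theta w)$ with $\alpha\in(\theta,1)$. Both functions have the form $(1+\tau)|1-\alpha w|^2\sum_iF_iw^{-i}$, where, respectively,
$$F_0=1,\qquad F_i=(\theta+\mu)\theta^{i-1}\quad(i\ge1),$$
$$F_{-1}=\mu(1+\theta),\qquad F_0=1+\theta(1+\mu\theta),\qquad F_i=(1+\mu\theta)\theta^{i+1}\quad(i\ge1),$$
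and all other $F_i$ vanish. We need
$$(1+\alpha^2)F_i-\alpha(F_{i-1}+F_{i+1})\le0\qquad(i\ne0).$$
This is clear when $F_i=0$. For $i\ge2$ the left side is $F_{i-1}(\theta-\alpha)(1-\alpha\theta)\le0$. For $i=\pm1$ the inequality is strict at $\alpha=1$: in the first case $(2-\theta)(\theta+\mu)\le24/25$, and in the second $2F_{\pm1}<1\le F_0$. So any $\alpha$ close enough to $1$ works. $\square$

*Proof of Lemma 3.3.* Put $v=1-w$. On the unit circle $v+\overline v=v\overline v=\sigma$. Hence $2\operatorname{Re}v^i$ equals $\sigma$, $\sigma^2-2\sigma$, $\sigma^3-3\sigma^2$ and $\sigma^4-4\sigma^3+2\sigma^2$ for $i=1,2,3,4$. Expanding
$$\Pi/D=(v^{-1}+\tau)(1+\theta\overline v),\qquad\Pi D=(v+\theta\sigma)(1-\theta+\theta v)^2(1+\tau v)$$
gives (2.3) and $H_\tau=\sigma(h_0+\tau h_1)$, where
$$\begin{aligned}h_0&=(1-\theta)(1-3\theta-2\theta^2)+\theta(2-3\theta-4\theta^2)\sigma+\theta^2(1+\theta)\sigma^2,\\h_1&=-2(1-\theta)^2+(1-7\theta+3\theta^2+5\theta^3)\sigma+\theta(2-4\theta-5\theta^2)\sigma^2+\theta^2(1+\theta)\sigma^3.\end{aligned}\tag{A.1}$$

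(1) *The value $\tau_\theta$.* For $\theta\le1/3$ the claims about $\tau_\theta$ are immediate, and $c_{\tau_\theta}(0)=1-3\theta$. For $\theta>1/3$ we have $\kappa>0$ and
$$c_{\tau_\theta}(0)=\frac{(3\theta-1)(1-\theta^2+2\theta^3)}\kappa,\qquad\theta-\tau_\theta=\frac{\theta^2(1-\theta)(2+3\theta)}\kappa,\qquad\tau_\theta-\tau^\sharp=\frac{\theta^2(7\theta^2-3)}{(1+\theta)\kappa}.$$
The first identity gives $\tau_\theta>\theta-\frac12>-\frac16>-\frac\theta2$. Also, $\tau_\theta<0$ forces $\theta<2/5$. This proves the claims about $\tau_\theta$. By (2.3), in all cases $c_{\tau_\theta}(\sigma)\ge\delta_1\sigma^j$ on $[0,4]$ for some $\delta_1>0$.

(2) *The endpoint $s=\overline s_\theta$.* From (A.1), for every $\tau$,
$$\frac{\Gamma_\tau(\overline s_\theta,\sigma)}{\overline s_\theta-1}=4(1+\theta)^2c_\tau-H_\tau=(4-\sigma)\big[(1+\theta)^2c_\tau(0)+\sigma J\big],\tag{A.2}$$
where
$$J=\theta(2+\theta)+\theta^2(1+\theta)\sigma+\tau\big[1+\theta+3\theta^2+\theta^3+\theta(2-\theta^2)\sigma+\theta^2(1+\theta)\sigma^2\big].$$
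The function $J$ increases with $\tau$ and is nonnegative for $\tau\ge0$. At $\tau=-\theta/2$ it is concave in $\sigma$, with
$$J(0)=\tfrac\theta2(3+\theta)(1-\theta^2),\qquad J(4)=\tfrac\theta2(3+\theta-11\theta^2-13\theta^3).$$
Both values are nonnegative for $\theta\le2/5$. Hence $\Gamma_\tau(\overline s_\theta,\sigma)\ge0$ for $\tau=\tau_\theta$, and also for $\tau=\tau^\sharp$.

(3) *The endpoint $s=0$, for $\theta\le1/3$.* With $\tau=-\theta/2$,
$$\frac{H_\tau}\sigma=(1-\theta^2)(1-3\theta)+\frac\theta2(3+\theta-11\theta^2-5\theta^3)\sigma+\frac{\theta^3}2\big(6+5\theta-(1+\theta)\sigma\big)\sigma^2.$$
All three terms are nonnegative on $[0,4]$. The first is positive for $\theta<1/3$, and the coefficient of $\sigma$ is positive for $\theta=1/3$. So $\Gamma_\tau(0,\sigma)\ge\delta_2\sigma^{j+1}$ for some $\delta_2>0$.

(4) *The endpoint $s=\underline s_\theta$, for $\theta>1/3$.* Put $\zeta=\theta\sigma-(3\theta-1)$. From (A.1), for every $\tau$,
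$$(1+\Delta)\Gamma_\tau(\underline s_\theta,\sigma)=\Delta c_\tau+H_\tau=\zeta^2W+\frac{2\kappa}\theta(\tau_\theta-\tau)\zeta,\tag{A.3}$$
where
$$W(\sigma)=1+2\theta-\frac{2\tau}\theta(1+\theta-\theta^2)+(1+\theta+\theta\tau)\sigma+\tau(1+\theta)\sigma^2.$$
Let $\tau=\tau_\theta$. Setting $\sigma=0$ in (A.3) shows that $W(0)>0$. Since $\tau\ge-1/6$ and $\sigma\le4$,
$$W(\sigma)-W(0)\ge\Big(\frac{1+\theta}3-\frac\theta6\Big)\sigma\ge0.$$
Thus $\Gamma_\tau(\underline s_\theta,\sigma)\ge0$.

(5) *Interpolation.* The function $s\mapsto\Gamma_{\tau_\theta}(s,\sigma)$ is affine, nonnegative at both endpoints, and equal to $c_{\tau_\theta}(\sigma)$ at the interior point $s=1$. For each fixed $s$ strictly between the endpoints, it is therefore at least a positive multiple of $c_{\tau_\theta}(\sigma)\ge\delta_1\sigma^j$. Under (C2) and (C3), every eigenvalue of $KK^T$ is of this kind, except possibly $s=0$, which is covered by (3). There are finitely many eigenvalues and $s+\sigma$ is bounded, so (3.3) follows. $\square$

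*Proof of Lemma 3.4.* Let $\tau=\tau^\sharp$ and write $c=c_\tau$. Then (A.3) reads $\Delta c+H_\tau=\zeta(\zeta W+r)$, where
$$r=\frac{2\theta(7\theta^2-3)}{1+\theta}>0,\qquad W=W_0+W_1\sigma+\theta\sigma^2,$$
$$W_0=\frac{4\theta^2+\theta-1}{1+\theta}>0,\qquad W_1=\frac{1+2\theta+2\theta^2}{1+\theta}.$$
This expression is nonnegative for $\zeta\ge0$ and negative for small $\zeta<0$. In particular $\Delta^\sharp>\Delta$, so $\underline s_\theta<s_\theta^\sharp<1$. The first claim holds at $s=s_\theta^\sharp$ by (2.5) and at $s=\overline s_\theta$ by (A.2), hence also in between.

For $0\le\sigma\le1$ we have $\zeta<0$ and
$$-\zeta W-(3\theta-1)W_0=\sigma\big[(3\theta-1-\theta\sigma)(W_1+\theta\sigma)-\theta W_0\big].$$
The bracket decreases in $\sigma$, because $3\theta-1<W_1$. At $\sigma=1$ it equals $(2\theta^3+2\theta^2-1)/(1+\theta)>0$. Also $(3\theta-1)W_0>r$, by (A.3) at $\sigma=0$. Hence $\zeta W+r<0$ and $\Delta c+H_\tau>0$ on $[0,1]$. This proves the second claim.

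For $\sigma\ge1$ we use $-\zeta^2W-r\zeta\le r^2/(4W)$, together with
$$W\ge W(1)=\frac{\theta(4+7\theta)}{1+\theta},\qquad c\ge c(1)=\frac{1+2\theta}{1+\theta}.$$
It follows that
$$s^\sharp_\theta-\underline s_\theta\le\frac{\Delta^\sharp-\Delta}{(1+\Delta)^2}\le\frac{(7\theta^2-3)^2}{\theta(2+3\theta)^2(4+7\theta)(1+2\theta)}\le\frac{16\theta^6}{825\theta^5}<\frac1{50}.$$
Here we used $4\theta^3-(7\theta^2-3)=(1-\theta)(3+3\theta-4\theta^2)\ge0$. $\square$

*Proof of Lemma 3.5.* Fix $n$ and $u^*=(x^*,p^*)\in\Omega^*$. Put
$$r=\|u_n-u^*\|+\|u_{n-1}-u^*\|,\qquad\omega=\sum_{k\ge n}|\theta_{k+1}-\theta_k|,\qquad\epsilon=1-\frac1L.$$
We take $n$ so large that $\omega\le1$, and $\omega=0$ if $j=1$. Below, $C$ denotes constants independent of $n$, $N$ and $u^*$.

(1) *The equations.* For $k\ge1$ define
$$X_k=x_{n+k}-x^*,\qquad Q_k=\tfrac\gamma{\sqrt\lambda}(p_{n+k}-p^*),\qquad U_k=\gamma\big(\nabla f(z_{n+k-1})-\nabla f(x^*)\big),$$
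$$e_k=z_{n+k-1}-x^*-(wEX)_k,\qquad e'_k=\tfrac\gamma{\sqrt\lambda}(\hat p_{n+k-1}-p^*)-(wEQ)_k,$$
and let all five sequences vanish for $k\le0$. The errors $e,e'$ account for the initial data and for the variation of $\theta_k$. The first equation in (2.2) gives
$$DX=-(U-e)-K^TQ.\tag{A.4}$$
Define
$$\xi=wEX+e-U/L,\qquad\eta=KX-MDQ+Me'.$$
We claim that $U_k\in\partial\phi_1(\xi_k)$ and $Q_k\in\partial\phi_2(\eta_k)$ for convex functions with $\phi_i\ge\phi_i(0)=0$. By the inclusion in (2.2), we may take
$$\phi_2(y)=\gamma\big[g(Bx^*+y/\sqrt\lambda)-g(Bx^*)-\langle p^*,y\rangle/\sqrt\lambda\big].$$
For $\phi_1$, let $\tilde f(x)=\gamma[f(x^*+x)-f(x^*)-\langle\nabla f(x^*),x\rangle]$. Its gradient is $L$ Lipschitz, so $\psi=\tilde f^*-\frac1{2L}\|\cdot\|^2$ is proper, closed and convex. Moreover $\psi\ge\psi(0)=0$ and $\xi_k\in\partial\psi(U_k)$. Take $\phi_1=\psi^*$.

With $P$ from Lemma 3.2, Lemma 3.1 now yields
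$$\langle(1-\theta w)P\xi,\,PTU\rangle_N\ge0,\qquad\langle(1-\theta w)PT\eta,\,PEQ\rangle_N\ge0.\tag{A.5}$$

(2) *Cancellation of the coupling.* Set
$$a=PT(U-e),\qquad b=PEQ,\qquad S=(1-w)^{-1}(a+K^Tb),$$
and introduce the stable filters
$$G_1=\frac{\tau+\epsilon(1-\theta w)}T,\qquad G_2=\frac{\theta-\tau}E,\qquad G_3=\frac{(1-\theta w)TD}E.$$
By (A.4), $(1-\theta w)PX=-(1-w)^{-1}(T^{-1}a+E^{-1}K^Tb)$. Using $wE=1-D$, we obtain
$$\begin{aligned}(1-\theta w)PX&=-S+\tau T^{-1}a+\theta E^{-1}K^Tb,\\(1-\theta w)P(\xi-\epsilon e)&=-S+K^Tb+G_1a,\\(1-\theta w)PT(\eta-Me')&=-KS+G_2KK^Tb-G_3Mb.\end{aligned}\tag{A.6}$$
Add the two inequalities in (A.5), insert (A.6), and use
$$2\langle S,a+K^Tb\rangle_N=\|S_N\|^2+\|a+K^Tb\|_N^2.$$
The terms $\langle a,K^Tb\rangle_N$ cancel, and we are left with
$$\|S_N\|^2+\langle(1-2G_1)a,a\rangle_N+\big\langle[(1-2G_2)KK^T+2G_3M]b,\,b\big\rangle_N\le2R_N,\tag{A.7}$$
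where
$$R_N=\langle(1-\theta w)P\xi,PTe\rangle_N+\epsilon\langle(1-\theta w)Pe,a\rangle_N+\langle(1-\theta w)PTMe',PEQ\rangle_N.$$

(3) *The left side of (A.7).* On the unit circle, $|T|^2\operatorname{Re}(1-2G_1)$ is affine in $\sigma$. By (3.4),
$$1-2G_1(1)=\frac{2(1-\theta)}L-c_\tau(0)>0,\qquad1-2G_1(-1)=\frac{1-2\epsilon(1+\theta)}{1+2\tau}>0.$$
So $\operatorname{Re}(1-2G_1)$ has a positive minimum on the circle.

Next, $\frac T{(1-w)E}=\frac1{1-w}-G_2$ gives $\operatorname{Re}(1-2G_2)=c_\tau/|E|^2$. Also $2\operatorname{Re}G_3=H_\tau/|E|^2$. Since $|E|\le3$, (3.3) implies
$$\operatorname{Re}\big[(1-2G_2)KK^T+2G_3M\big]\succeq\tfrac\delta9\,\sigma^j(KK^T+\sigma I).$$

In (A.7) we may replace $a,b$ by $a^N,b^N$ and sum over all indices. By Parseval's identity,
$$\|S_N\|^2+\|a\|_N^2+\|(1-w)^jK^Tb^N\|_{\ell^2}^2+\|(1-w)^{j+1}b^N\|_{\ell^2}^2\le CR_N.$$
The entry of $(1-w)^{j+1}b^N$ at index $N+j+1$ is $\pm b_N$. Therefore
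$$V_N:=\max_{k\le N}\big(\|S_k\|^2+\|b_k\|^2\big)+\|a\|_N^2+\|(1-w)^jK^Tb\|_N^2+\|(1-w)^{j+1}b\|_N^2\le C\max_{k\le N}R_k.\tag{A.8}$$
The first line of (A.6) and $Q=(PE)^{-1}b$ give
$$\max_{k\le N}\big(\|X_k\|^2+\|Q_k\|^2\big)+\|(1-w)^{j+1}X\|_N^2+\|(1-w)^{j+1}Q\|_N^2\le CV_N.\tag{A.9}$$

(4) *The remainder.* Put $\alpha_k=\theta_{n+k}-\theta$, so that $|\alpha_k|\le\omega$. We have $e=e^0+e^1$, where $e^0$ is supported on $\{1,2\}$ with norm at most $Cr$, and
$$e^1_{k+1}=\alpha_k(X_k-X_{k-1}).$$
The same holds for $e'$, with $Q$ in place of $X$. If $j=1$, then $e^1=0$. If $j=0$, then $\|e^1\|_N\le C\omega\sqrt{V_N}$ by (A.9).

Since $\xi=wEX-(LPT)^{-1}a+\epsilon e$, the remainder $R_N$ consists of finitely many terms $\langle FY,Ge\rangle_N$ with $Y\in\{X,a,e\}$, and one term $\langle FQ,GMe'\rangle_N$. Here $F,G$ denote fixed stable filters. By (A.9) and the $\ell^1$–$\ell^\infty$ inequality, all contributions containing $e^0$ are at most $C(r^2+r\sqrt{V_N})$. By the Cauchy–Schwarz inequality, $\langle Fa,Ge^1\rangle_N$ and $\langle Fe^1,Ge^1\rangle_N$ are at most $C\omega V_N$.

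It remains to bound $\langle FX,Ge^1\rangle_N$ when $j=0$. For monomials,
$$\langle w^iX,w^le^1\rangle_N=\sum_{k=1}^{N-l-1}\alpha_k\langle X_{k+l+1-i},X_k-X_{k-1}\rangle.$$
Replacing $X_{k+l+1-i}$ by $(X_k+X_{k-1})/2$ changes this sum by at most $(i+l+2)\,\omega\|(1-w)X\|_N^2$. The resulting sum is
$$\tfrac12\sum_{k=1}^{N-l-1}\alpha_k\big(\|X_k\|^2-\|X_{k-1}\|^2\big),$$
and summation by parts bounds its absolute value by $\omega\max_{k\le N}\|X_k\|^2$. The coefficients of $F$ and $G$ decay geometrically, so summing over $i,l$ gives $|\langle FX,Ge^1\rangle_N|\le C\omega V_N$.

The term $\langle FQ,GMe'\rangle_N$ is treated in the same way, with $\langle Q_k,MQ_k\rangle$ in place of $\|X_k\|^2$. This uses only the symmetry of $M$.

Since $V_N$ is nondecreasing, (A.8) now gives
$$V_N\le C\big(r^2+r\sqrt{V_N}+\omega V_N\big).$$
Choose $n_0$ such that $C\omega\le1/2$ for $n\ge n_0$. Then $V_N\le Cr^2$ for all $N$, with a new constant $C$. Letting $N\to\infty$ in (A.9) proves (3.5). $\square$
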